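# Likelihood Based Cross-Validation Is Asymptotically Minimax Without Boundedness Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Dudoit and Keleş proved that likelihood based cross-validation selects among $K$ density estimators asymptotically as well as an oracle, in Kullback-Leibler loss. They assumed that the estimates are bounded away from zero and infinity, and that the oracle risk dominates $(\log K)/m$, where $m$ is the size of the validation sample. We determine what happens without the first assumption. We prove oracle inequalities for arbitrary candidates and splitting schemes, and bound the limiting ratio to the oracle risk by an explicit functional of the tails of the log likelihood ratios. The bound equals one exactly under a Lindeberg type condition. When $K\to\infty$ and the validation proportion is fixed, no selector has a smaller worst-case ratio, whatever the tails. For candidates with bounded ratios and a single split, we also find the best constant that any selector can achieve in the oracle inequality, and construct a selector that attains it.

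## 1 Introduction

Choosing a bandwidth, a number of mixture components, or a set of covariates amounts to choosing one of several density estimators. In all three problems the estimates can be very small where the true density is not, so the log likelihood loss is unbounded.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ and density $f$ with respect to a measure $\mu$. We are given density estimators $f_k(\cdot\mid P_n)$, $k=1,\dots,K$, where $P_n$ is the empirical distribution and $K\ge2$ may depend on $n$. The loss of a density $g$ is
$$KL(f,g)=\int f\log(f/g)\,d\mu .$$
Likelihood based cross-validation fits each candidate on $n(1-p)$ observations and evaluates its log likelihood on the other $m=np$. It selects the candidate with the best average over the splits.

The main theorem of van der Laan, Dudoit & Keleş (2003) assumes that $\epsilon<f_k<L$, and its proof uses the same bounds for $f$. It bounds the risk of the selected candidate by $1+2\delta$ times the oracle risk, plus
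$$4(1+\delta)^2\Big(\frac23\log\frac L\epsilon+\frac{4L}{\delta\epsilon}\Big)\frac{1+\log K}{m}. \tag{1}$$
Van der Vaart, Dudoit & van der Laan (2006) and Lecué & Mitchell (2012) extend such inequalities to unbounded losses. Their bounds that are logarithmic in $K$ rest on exponential moment conditions. That the tails matter has been known since Schuster & Gregory (1981) and Hall (1987).

A second line of work treats maximum likelihood over a fixed family, which corresponds to a single split. Barron & Cover (1991) and Zhang (2006) bound Hellinger and Rényi risks without tail conditions. Inequalities for passing to the Kullback-Leibler loss are given by Wong & Shen (1995), Birgé & Massart (1998), Sason & Verdú (2016) and Kaji (2026). Closest to our upper bounds is the work of Grünwald & Mehta (2020). Their witness condition requires a fixed share of the loss to come from moderate log likelihood ratios, and gives risk bounds up to constant factors.

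If mixtures of the candidates are allowed, no tail condition is needed (Yang (2000), Catoni (2004)). Selection is harder. It cannot have both leading constant one and a remainder of order $(\log K)/m$ (Juditsky, Rigollet & Tsybakov (2008)), and it admits no distribution-free Kullback-Leibler guarantee (Compton et al. (2026)). These results leave open how much the tails cost a selector, and whether some other selector pays less than cross-validation.

This article answers both questions. Theorem 1 gives oracle inequalities without boundedness or tail assumptions. It implies the theorem of van der Laan et al., with $\log(L/\epsilon)$ in place of $L/\epsilon$. Theorems 2 and 3, the main results, identify the worst-case limit of the risk ratio for every tail profile and show that cross-validation is asymptotically minimax among all selectors. Theorems 3 and 4 determine the minimax constant for bounded ratios. Section 3 treats bandwidth selection.

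## 2 Method and Results

### 2.1 Framework.

Let $S\in\{0,1\}^n$ be independent of the data, with exactly $m=np$ entries equal to one. These entries mark the validation sample. Write $P^1$ and $P^0$ for the empirical distributions of the validation and training samples, and put $g_k=f_k(\cdot\mid P^0)$. We write $P\phi=\int\phi\,dP$, and $E_S$ for the average over splits. The cross-validation selector $\hat k$ minimizes $-E_SP^1\log g_k$. The distribution of $S$ is arbitrary, so single split, $V$-fold and Monte Carlo cross-validation are included.

The loss of candidate $k$ is
$$D_k=E_Sd_k,\qquad d_k=KL(f,g_k).$$
This is $\tilde\theta_{n(1-p)}(k)-\theta_{opt}$ in the notation of van der Laan et al. Their benchmark is $\tilde R=ED_{\tilde k}$, where $\tilde k$ minimizes $D_k$. We assume throughout that $\tilde R<\infty$. We also use
$$R=\begin{cases}\tilde R&\text{for a single split},\\ \min_kED_k&\text{otherwise.}\end{cases}$$

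Tails will be measured through
$$h=\min\big(f,\max_lg_l\big),\qquad Z_k=\log(h/g_k).$$
Thus $Z_k$ is large only where $g_k$ is much smaller than both the true density and some other candidate. For $B>0$ let
$$T_k(B)=E_SP(Z_k-B)_+,\qquad \bar T(B)=E\,E_SP\max_k(Z_k-B)_+ .$$
Both vanish if $f\le e^Bg_k$ for all $k$. They also vanish, whatever $f$ is, if $g_l\le e^Bg_k$ for all $k,l$.

Finally, for $s<1$ define the nonnegative function
$$\psi_s(z)=\int_0^z(e^{-sy}-e^{-y})\,dy,\qquad\text{so that}\quad\psi_0(z)=z-1+e^{-z}.$$
For $\delta,B>0$, define $\lambda\in(0,1)$ and $c(\delta,B)$ by
$$\psi_0(B)=(1+\delta)\psi_\lambda(B),\qquad c(\delta,B)=\frac{1+\delta}{\lambda}. \tag{2}$$
The solution exists and is unique, because $\psi_s(B)$ decreases continuously and strictly to zero as $s\uparrow1$.

### 2.2 Finite sample result and asymptotic implications.

**Theorem 1** *For all $\delta>0$ and $B>0$,*
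$$ED_{\hat k}\le(1+\delta)R+c(\delta,B)\frac{\log K}{m}+ET_{\hat k}(B), \tag{3}$$
*where $c(\delta,B)\le(1+\delta)^2(1+B/2)/\delta$, and*
$$ED_{\hat k}\le(1+\delta)^2\Big\{\tilde R+\frac{2+B}{\delta}\,\frac{\log K}{m}\Big\}+(2+\delta)\bar T(B). \tag{4}$$
*Let $B_n\ge1$ and $e_n=B_n(\log K)/m+\bar T(B_n)$. If $e_n/\tilde R\to0$, then $ED_{\hat k}/\tilde R\to1$. If $e_n/D_{\tilde k}\to0$ in probability, then $D_{\hat k}/D_{\tilde k}\to1$ in probability.*

If $\epsilon<f_k<L$, take $B=\log(L/\epsilon)$, so that $\bar T(B)=0$. After the leading constants are matched, the remainder in (4) is less than a quarter of (1) for all values of the parameters, and it is logarithmic in $L/\epsilon$.

For a single split with $f\le e^Bg_k$, inequality (3) can be assembled from the exponential inequality of Zhang (2006) and the comparison of divergences in Sason & Verdú (2016). We use both ideas. The function $h$ removes the assumption on $f$ without changing the constant, which Section 2.4 shows to be sharp.

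**Proof.** On each split put $H=P\log(f/h)\ge0$ and $s_k=H+1-Pe^{-Z_k}$.

**Lemma 1** *We have $EH<\infty$, $s_k\ge0$, and $d_k=H+PZ_k=s_k+P\psi_0(Z_k)$.*

**Proof of Lemma.** For every $l$ we have $H\le P(\log(f/g_l))_+\le d_l+1$. Hence $EH\le\tilde R+1$, and in particular $h>0$ $P$-almost surely. On $\{f>h\}$ we have $g_k\le h$. Therefore
$$Pe^{-Z_k}-1\le\int_{f>h}g_k\Big(\frac fh-1\Big)d\mu\le\int_{f>h}(f-h)\,d\mu\le H .$$
The two identities follow from the definitions. □

**Lemma 2** *For $s<t<1$ the ratio $\psi_t/\psi_s$, extended continuously at zero, is nonincreasing on $\mathbb R$.*

**Proof of Lemma.** Suppose that $F(0)=G(0)=0$, that $G'$ has a constant nonzero sign on each open half-line, and that $F'/G'$ is nonincreasing. Then $F(z)/G(z)$ is the average of $F'/G'$ between $0$ and $z$ with weight $|G'|$, so it is nonincreasing too. Apply this first to $e^{(1-t)z}-1$ and $e^{(1-s)z}-1$. Their ratio is $\psi_t'/\psi_s'$, so we may apply it again to $\psi_t$ and $\psi_s$. □

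For the moment let $\lambda\in(0,1)$ be arbitrary, and set
$$d_k^\lambda=s_k+P\psi_\lambda(Z_k)=H+\frac{1-Pe^{-\lambda Z_k}}{\lambda},\qquad D_k^\lambda=E_Sd_k^\lambda,\qquad \hat d_k=H+P^1Z_k .$$
The cross-validation criterion differs from $E_S\hat d_k$ by a finite term that does not depend on $k$. Consequently
$$D^\lambda_{\hat k}\le\min_kE_S\hat d_k+E_S\max_k(d_k^\lambda-\hat d_k). \tag{5}$$

Given the split and the training sample, $\exp\{\lambda m(d_k^\lambda-\hat d_k)\}$ has mean $(xe^{1-x})^m\le1$, where $x=Pe^{-\lambda Z_k}$. By Jensen's inequality, any $K$ variables with $Ee^{V_k}\le1$ satisfy
$$E\max_kV_k\le\log K,\qquad E(\max_kV_k)_+\le\log(K+1). \tag{6}$$
Also $E\hat d_k=Ed_k$ for any index $k$ that is fixed or determined by the training sample. Taking expectations in (5) therefore gives
$$ED^\lambda_{\hat k}\le R+\frac{\log K}{\lambda m}\qquad\text{for every }\lambda\in(0,1). \tag{7}$$

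Now take $\lambda$ from (2). Then
$$\psi_0(z)\le(1+\delta)\psi_\lambda(z)+(z-B)_+ . \tag{8}$$
For $z\le B$ this is Lemma 2. For $z>B$ it holds because $\psi_0'\le1$ and $\psi_\lambda'\ge0$ there. Since $s_k\ge0$, we get $D_k\le(1+\delta)D_k^\lambda+T_k(B)$, and (3) follows from (7).

To bound $c$, note that $\psi_0(B)-\psi_\lambda(B)\le\lambda B^2/2$. Also $\psi_0(B)\ge B^2/(2+B)$, which is equivalent to $\tanh(B/2)\le B/2$. Hence (2) gives
$$1/\lambda\le(1+\delta)(1+B/2)/\delta. \tag{9}$$

For (4), choose $\gamma>0$ with $\psi_{-\gamma}(B)=(1+\delta)\psi_0(B)$, that is,
$$(e^{\gamma B}-1-\gamma B)/\gamma=\delta\psi_0(B).$$
The inequality $e^x-1-x\le x^2/(2-2x/3)$ for $0\le x<3$ shows that $1/\gamma\le(1+B/2)/\delta+B/3$ when $\gamma B<3$. The same bound is immediate when $\gamma B\ge3$. So $1/\gamma$ also satisfies (9).

Let $Y_k=\min(Z_k,B)$ and $V_k=P^1Y_k-P(e^{\gamma Y_k}-1)/\gamma$. As above, $Ee^{\gamma mV_k}\le1$. By Lemmas 1 and 2,
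$$H+\frac{P(e^{\gamma Y_k}-1)}{\gamma}=H+PY_k+P(\psi_{-\gamma}-\psi_0)(Y_k)\le d_k+\delta P\psi_0(Y_k)\le(1+\delta)d_k .$$
Thus $\hat d_k\le(1+\delta)d_k+V_k+P^1(Z_k-B)_+$ for all $k$. Using this in (5) at $k=\tilde k$ yields
$$D_{\hat k}\le(1+\delta)^2D_{\tilde k}+T_{\hat k}(B)+(1+\delta)E_S\Big\{\max_k(d_k^\lambda-\hat d_k)+\max_kV_k+P^1\max_k(Z_k-B)_+\Big\}.$$
Taking expectations and using (6) and (9) proves (4).

For fixed $\delta$, the second inequality in (6) also gives $E(D_{\hat k}-(1+\delta)^2D_{\tilde k})_+=O(e_n)$. Both limit statements follow on letting $\delta\downarrow0$, the second by Markov's inequality. □

### 2.3 Asymptotic optimality

Let $r_n$ be a positive sequence with $R/r_n\to1$. We keep the rate condition of van der Laan et al.,
$$a_n=\frac{mr_n}{\log K}\to\infty. \tag{10}$$
The number $a_n$ turns out to be the scale on which the tails matter. Put $Q_k(B)=E_SP(Z_k1\{Z_k>B\})$. We call a random variable $W\in[0,\infty]$ a *tail profile* for the sequence of problems if every $D_k$ is almost surely finite and
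$$E\max_k\Big(Q_k(ba_n)-\{\Pr(W\ge b)+\eta\}D_k\Big)_+=o(r_n)\quad\text{for all }b,\eta>0. \tag{11}$$
In words, log likelihood ratios above $ba_n$ account for at most a share $\Pr(W\ge b)$ of any candidate's loss. Define
$$q(x)=\frac{1-e^{-x}}{x},\qquad \rho(W)=\inf_{u>0}\frac{1+1/u}{Eq(uW)},$$
with $q(0)=1$ and $q(\infty)=0$.

**Theorem 2** *Under (10) and (11),*
$$\limsup_{n\to\infty}\frac{ED_{\hat k}}{R}\le\rho(W).$$
*Moreover, $\rho(W)=1$ if and only if $W=0$ almost surely.*

**Example 1 (Lindeberg condition)** For $W=0$, condition (11) says that the tail beyond $ba_n$ is negligible for each $b>0$. It holds if $P(Z_k^{1+\alpha}1\{Z_k>1\})\le Cd_k$ for some fixed $\alpha,C>0$. In particular, the bound $P\log^2(f/g_k)\le Cd_k$ suffices by itself. No exponential moment is needed, and $K$ still enters only through (10).

**Example 2 (Growing bounds)** If $Z_k\le B_n$ and $B_n/a_n\to\kappa\in(0,\infty)$, then the constant $W=\kappa$ is a tail profile. Here $\rho=\inf_{v>0}(v+\kappa)/(1-e^{-v})$, which is the root $\rho>1$ of
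$$\rho-1-\log\rho=\kappa .$$
The constants in this special case coincide with those of the Hedge algorithm for prediction with expert advice (Freund & Schapire (1997), Vovk (1998)).

**Proof of Theorem 2.** We may assume $\Pr(W<\infty)>0$, since otherwise $\rho(W)=\infty$. Fix $u>0$ and put $\lambda=u/a_n$. By Lemma 2, the function
$$\phi_n(b)=1-\psi_\lambda(ba_n)/\psi_0(ba_n)$$
is nondecreasing on $\mathbb R$. It takes values in $[0,1]$, and for $b>0$ it converges to $\phi(b)=1-q(ub)$. Set $\phi_n(\infty)=1$.

Given $\eta>0$, choose $0=b_0<b_1<\dots<b_\ell<b_{\ell+1}=\infty$ so that $\phi$ increases by at most $\eta$ between consecutive points. Then
$$\phi_n(b)\le\phi_n(b_1)+\sum_{j=1}^\ell\{\phi_n(b_{j+1})-\phi_n(b_j)\}1\{b>b_j\}.$$
Since $P\psi_0(Z_k)\le d_k$, and $\psi_0(z)\le z$ for $z\ge0$, it follows that
$$D_k-D_k^\lambda=E_SP\{\psi_0(Z_k)\phi_n(Z_k/a_n)\}\le\phi_n(b_1)D_k+\sum_{j=1}^\ell\{\phi_n(b_{j+1})-\phi_n(b_j)\}Q_k(b_ja_n).$$
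By the choice of the grid,
$$\phi(b_1)+\sum_{j=1}^\ell\{\phi(b_{j+1})-\phi(b_j)\}\Pr(W\ge b_j)\le E\phi(W)+\eta .$$
So (11) provides variables $\xi_n\ge0$ with $E\xi_n=o(r_n)$ such that, for large $n$ and all $k$,
$$D_k^\lambda\ge\{Eq(uW)-3\eta\}D_k-\xi_n .$$
On the other hand, (7) gives $ED_{\hat k}^\lambda\le R+r_n/u$. Let $n\to\infty$, then $\eta\downarrow0$, and minimize over $u$.

Clearly $\rho(0)=1$. If $\Pr(W>0)>0$, considering $u\le1$ and $u\ge1$ separately gives $\rho(W)\ge\min\{2,1/Eq(W)\}>1$. □

### 2.4 Lower bounds

By a *selector* $\check k$ we now mean any rule, possibly randomized, that chooses an index from $X_1,\dots,X_n$. It may use full knowledge of the estimators and of the family to which $f$ belongs. The sample spaces below are finite and depend on $n$.

**Theorem 3** *Suppose that $p\log K\to\infty$ and $(\log K)/m\to0$, and let the splitting schemes be arbitrary.*

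*(a) Let $r_n\to0$ satisfy (10), let $W\in[0,\infty]$ be any random variable, and let $1<\varrho<\rho(W)$. There are estimators and finite families of densities, over which $R\sim\tilde R\sim r_n$ and (11) hold uniformly, such that*
$$\liminf_{n\to\infty}\ \inf_{\check k}\ \max_f\ \frac{ED_{\check k}}{R}\ge\varrho .$$

*(b) Fix $\delta,B>0$ and $c'<c(\delta,B)-\delta$. For all large $n$ there are estimators and a finite family of densities, all with values in an interval $[\epsilon,L]$ with $L/\epsilon=e^B$, such that every selector satisfies*
$$ED_{\check k}>(1+\delta)R+c'\,\frac{\log K}{m} \tag{12}$$
*for some $f$ in the family.*

*(c) Consider a single split, and suppose that $\beta=Be^{-\lambda B}-1+e^{-B}>0$, with $\lambda$ from (2). For each $B$, this holds for all small $\delta$. Then for every $c'<c(\delta,B)$ and all large $n$, there is a problem with $\bar T(B)=0$ in which $\hat k$ satisfies (12).*

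Theorem 2 and part (a) show that the minimax limit of the risk ratio is $\rho(W)$, and that cross-validation attains it for every $W$ at once. In particular, some selector is asymptotically optimal over all problems with tail profile $W$ if and only if $W=0$.

**Proof.** We use a random coding construction of the kind familiar from information theory. Let $w_0$ be a strictly positive probability vector on a finite set $\mathcal A$, let $z\ge0$ be a function on $\mathcal A$, and let $\lambda\in(0,1)$. All of these may depend on $n$. Put
$$w_s=w_0e^{-sz}/N_s,\qquad N_s=w_0(e^{-sz}),$$
where $w_0(\cdot)$ denotes expectation under $w_0$. Define
$$I=KL(w_\lambda,w_0),\qquad\Delta_0=KL(w_\lambda,w_1),\qquad\Delta_1=I+KL(w_0,w_1).$$
Suppose that, for some fixed $\zeta>0$ and all large $n$,
$$mI\le(1-4\zeta)\log K,\qquad m\lambda^2\operatorname{Var}_{w_\lambda}(z)=O(\log K). \tag{13}$$

An observation is a vector $x=(x_\theta)$ with entries in $\mathcal A$. Its coordinates form $K$ groups, each of size
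$$J=\lceil K^{-2\zeta}e^{(n-m)I}\rceil .$$
Under $\mu$ the coordinates are independent with law $w_0$. The possible true densities and the possible estimates are, respectively,
$$f^\theta(x)=(w_\lambda/w_0)(x_\theta),\qquad g^\theta(x)=(w_1/w_0)(x_\theta).$$
Estimator $k$ finds the $\theta$ in group $k$ that maximizes the likelihood of $f^\theta$ on its training sample, and returns $g^\theta$. By independence of the coordinates, $KL(f^\theta,g^{\theta'})$ equals $\Delta_0$ if $\theta'=\theta$, and $\Delta_1$ otherwise.

**Lemma 3** *Under (13), uniformly over the true densities and over selectors,*
$$\min(\Delta_0,\Delta_1)\le\tilde R\le R\le\Delta_0+o(\Delta_1),\qquad\max_\theta E_\theta D_{\check k}\ge(1-o(1))\Delta_1 .$$

**Proof of Lemma.** Under $f^\theta$, the log likelihood of $f^\theta$ on $t\le n$ observations has mean $tI$ and variance $O(p^{-1}\log K)=o(\log^2K)$. It therefore lies within $\zeta\log K$ of $tI$ with probability $1-o(1)$.

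The likelihood of any other $f^{\theta'}$ has mean one. By Markov's inequality, the probability that another member of the group of $\theta$ has training likelihood at least $K^{-\zeta}e^{(n-m)I}$ is at most
$$(J-1)K^\zeta e^{-(n-m)I}\le K^{-\zeta}.$$
So on any given split, the estimator of that group returns $g^\theta$ with probability $1-o(1)$. This proves the first claim.

For the second, let $\Lambda_\theta=\prod_{i\le n}f^\theta(X_i)$ and $\tau=K^\zeta e^{nI}$, and put
$$A_k=\frac1{KJ}\sum_{\theta\text{ in group }k}\Lambda_\theta1\{\Lambda_\theta\le\tau\}.$$
Under $\mu^n$ the summands are independent. Hence $A_k$ has mean at most $1/K$ and variance at most $\tau/(K^2J)$. Averaged over $\theta$, the probability that $\check k$ is the group of $\theta$ is thus at most
$$o(1)+E_{\mu^n}\max_kA_k\le o(1)+\frac1K+\sqrt{\frac{\tau}{KJ}}\le o(1)+\frac1K+K^{-\zeta/2}.$$
Every other index has loss $\Delta_1$. □

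In each application below, $\pi=w_0(1\{z>0\})$ tends to zero. For $s,t\in[0,1]$ we have $1-\pi\le N_s\le1$ and $KL(w_s,w_t)=(t-s)w_s(z)+\log(N_t/N_s)$. Therefore
$$KL(w_s,w_t)=(1+O(\pi))(t-s)\,w_0(ze^{-sz})+w_0(e^{-tz}-e^{-sz})+O(\pi^2). \tag{14}$$

*Part (a).* The variables $W_j=\min(j,2^{-j}\lfloor2^jW\rfloor)$ increase to $W$. The functions $u\mapsto uEq(uW_j)/(1+u)$ extend continuously to $[0,\infty]$, with value $\Pr(W_j=0)$ at infinity. They decrease to the corresponding continuous function for $W$. By Dini's theorem, $\rho(W_j)\to\rho(W)$.

We may thus fix $W'\le W$ with $\rho(W')>\varrho$, taking finitely many finite values $b_j$ with probabilities $\alpha_j>0$. Since $\Pr(W'=0)\le1/\rho(W')<1/\varrho<1$, there is $u>0$ with
$$Ee^{-uW'}=1/\varrho .$$
Let $\lambda=u/a_n$. Under $w_0$, let $z$ take the value $z_j=\max(a_nb_j,\sqrt{a_n})$ with probability $\varrho r_n\alpha_j/z_j$, and the value zero otherwise. Then $\pi=O(r_n/\sqrt{a_n})$, so $\pi=o(r_n)$ and $\pi^2=o(r_n/a_n)$. Formula (14) gives
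$$\Delta_0\sim r_n,\qquad\Delta_1\sim\varrho r_n,\qquad\frac{mI}{\log K}\to u\{\varrho Eq(uW')-1\}.$$
The last limit is less than one, because $\varrho<\rho(W')\le(1+1/u)/Eq(uW')$. Also $\lambda^2w_\lambda(z^2)=O(r_n/a_n)$. So (13) holds, and Lemma 3 gives the claims about the risks.

It remains to check (11). Since $N_1\le N_\lambda$, we have $Z_k\le\log(f^\theta/g^{\theta'})\le z(x_{\theta'})$ whenever $g_k=g^{\theta'}$. Fix $b>0$ and take $n$ large. If $\theta'\ne\theta$, then
$$P(Z_k1\{Z_k>ba_n\})\le\varrho r_n\Pr(W'>b).$$
If $\theta'=\theta$, the same quantity is at most
$$\frac{\varrho r_n}{N_\lambda}E\big(e^{-uW'}1\{W'>b\}\big)\le\frac{r_n}{N_\lambda}\Pr(W'>b),$$
because a decreasing and an increasing function of $W'$ are negatively correlated. In both cases the bound is at most $\{\Pr(W\ge b)+o(1)\}d_k$. Hence the left side of (11) vanishes for large $n$.

*Part (b).* Take $\lambda$ from (2), and put $\iota=1-e^{-\lambda B}-\lambda Be^{-\lambda B}>0$. With $\beta$ as in (c), now of either sign, we have $\psi_\lambda(B)=\beta+\iota/\lambda$. Hence
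$$\psi_0(B)-(1+\delta)\beta=c(\delta,B)\,\iota. \tag{15}$$
Let $\mathcal A=\{0,1\}$ and $z(x)=Bx$. Let $w_0$ give mass $\pi=(1-\eta)(\log K)/(m\iota)$ to $1$, for a small $\eta>0$. All the densities $f^\theta$ and $g^\theta$ take values in $[e^{-B}/N_1,1/N_1]$. By (14),
$$I\sim\pi\iota,\qquad\Delta_0\sim\pi(\beta+\iota),\qquad\Delta_1\sim\pi(\iota+\psi_0(B)).$$
The variance in (13) is $O(\pi)$, so Lemma 3 applies. By (15),
$$\Delta_1-(1+\delta)\Delta_0\sim\{c(\delta,B)-\delta\}(1-\eta)\frac{\log K}{m}.$$
Taking $\eta$ small proves (b).

*Part (c).* Keep this $\pi$. Let $f=1$, and let $\mu$ be the law of $K$ independent Bernoulli coordinates. The first $K-1$ have mean $\pi$, and the last has mean $\pi(\beta+\eta)/\psi_0(B)$. Take fixed candidates $g_k\propto e^{-Bx_k}$, so that $f\le e^Bg_k$. Their losses are asymptotic to $\pi\psi_0(B)$ for $k<K$, and to $\pi(\beta+\eta)$ for $k=K$. Since $m\pi\to\infty$, Chebyshev's inequality shows that the criterion of candidate $K$ is $\pi(\beta+\eta+o_P(1))$.

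For $k<K$, consider the event that the validation mean of coordinate $k$ is at most $\pi(e^{-\lambda B}+\eta/(2B))$. Under $w_\lambda^m$, with probability $1-o(1)$, this event occurs and the likelihood ratio of $w_\lambda^m$ to $w_0^m$ is at most $K^{1-\eta/2}$. The event thus has probability at least $(1-o(1))K^{-1+\eta/2}$ under $w_0^m$.

By independence, with probability tending to one some $k<K$ has criterion at most $\pi(\beta+\eta/2+o(1))$, and then $\hat k\neq K$. By (15),
$$ED_{\hat k}-(1+\delta)R\ge\pi\{c(\delta,B)\iota-(1+\delta)\eta-o(1)\}.$$
Taking $\eta$ small completes the proof. □

### 2.5 The optimal constant

For fixed $B$, the constants in (3) and Theorem 3(b) differ by $\delta$. The relative gap is $\delta\lambda/(1+\delta)$. It is at most $\delta^2$, since Lemma 2 gives $\lambda\le\delta/(1+\delta)$, and it tends to zero as $B\to\infty$. The next theorem closes the gap.

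**Theorem 4** *Consider a single split, and suppose that $g_l\le e^Bg_k$ for all $k,l$. For each $\delta>0$ there is a randomized selector, depending on $\delta$ and $B$, such that for every $f$*
$$ED_{\check k}\le(1+\delta)\tilde R+\{c(\delta,B)-\delta\}\frac{\log K}{m+1}.$$
*By Theorem 3(b), the constant $c(\delta,B)-\delta$ is the smallest possible for every $\delta$ and $B$.*

The selector corrects exponential weights by a fixed point step. It was suggested by the information ratio method of Russo & Van Roy (2016) and its frequentist form in Xu & Zeevi (2023). The averaging over time is that of progressive mixtures.

**Proof.** Condition on the training sample. The set on which all the $g_k$ vanish is $P$-null because $\tilde R<\infty$, and we discard it. Take $\lambda$ from (2), and write $c_*=c(\delta,B)-\delta>0$. For a probability vector $v$ on $\{1,\dots,K\}$ define
$$G_s=\Big(\sum_kv_kg_k^s\Big)^{1/s},\quad G_0=\prod_kg_k^{v_k},\quad U_k(\cdot\,;v)=(g_k/G_\lambda)^\lambda,\quad C_k(v)=\int U_kG_1\,d\mu .$$
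Then $\sum_kv_kU_k=1$ and $\sum_kv_kC_k(v)=1$. Each $C_k$ is continuous and takes values in $[e^{-\lambda B},e^{\lambda B}]$.

Apply (8) to $z=\log(G_1/g_k)\le B$ and average with weights $v_k$. This gives
$$\log\frac{G_1}{G_0}\le(1+\delta)\frac{1-(G_\lambda/G_1)^\lambda}{\lambda}\le(1+\delta)\log\frac{G_1}{G_\lambda},$$
that is, $G_\lambda^{1+\delta}\le G_0G_1^\delta$. Since $c_*\log U_k=(1+\delta)\log(g_k/G_\lambda)-\delta\log U_k$, we obtain
$$\sum_lv_ld_l-(1+\delta)d_k-c_*P\log U_k=P\log\frac{G_\lambda^{1+\delta}U_k^\delta}{G_0f^\delta}\le\delta P\log\frac{U_kG_1}{f}\le\delta\log C_k(v). \tag{16}$$

Let $X_1',\dots,X_m'$ be the validation sample. Let $X'_{m+1}$ be a further independent observation, used only in the analysis. Start from the uniform vector $\omega_1$. Given $\omega_i$, choose a probability vector $v_i$ and update by
$$v_{ik}=\frac{\omega_{ik}C_k(v_i)^{\delta/c_*}}{\nu_i},\qquad\omega_{i+1,k}=v_{ik}U_k(X_i';v_i),$$
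where $\nu_i$ is the normalizing constant. The first equation has a solution by Brouwer's theorem. Its two sides are continuous in $v_i$ and measurable in the data, so a solution can be chosen measurably. Draw $\check k$ from $(m+1)^{-1}\sum_{i=1}^{m+1}v_i$, which does not involve $X'_{m+1}$.

By Jensen's inequality,
$$1/\nu_i=\sum_kv_{ik}C_k(v_i)^{-\delta/c_*}\ge1 .$$
Together with (16), this shows that for every $k$
$$E\sum_lv_{il}d_l-(1+\delta)d_k\le c_*E\log\frac{\omega_{i+1,k}}{\omega_{ik}} .$$
Summed over $i=1,\dots,m+1$, the right side is at most $c_*\log K$. Take $k=\tilde k$, divide by $m+1$, and average over the training sample. □

## 3 Application to bandwidth selection

### 3.1 Kernels with polynomial tails.

Let the $g_k$ be kernel estimates on $\mathbb R^d$, with kernel proportional to $(1+|x|^2)^{-\alpha/2}$ for some $\alpha>d$, and with bandwidths in $[\sigma_-,\sigma_+]$. At bandwidth $\sigma$ the kernel is a constant times $\sigma^{\alpha-d}(\sigma^2+|x|^2)^{-\alpha/2}$. Hence $g_l/g_k\le(\sigma_+/\sigma_-)^\alpha$ everywhere, and (4) gives, for every density $f$,
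$$ED_{\hat k}\le(1+\delta)^2\Big\{\tilde R+\frac{2+\alpha\log(\sigma_+/\sigma_-)}{\delta}\,\frac{\log K}{m}\Big\}.$$
If $\sigma_+/\sigma_-$ grows polynomially in $n$, cross-validation is asymptotically optimal as soon as $m\tilde R/(\log n\log K)\to\infty$. Apart from $\tilde R<\infty$, nothing is assumed about the support or the tails of $f$.

### 3.2 The Gaussian kernel.

Van der Laan et al. simulate Gaussian kernel estimates of a compactly supported density. These estimates have no uniform lower bound as the bandwidth shrinks.

Suppose that $f$ is supported on $[0,1]$, with $0<c_0\le f\le c_1$ there. Let $p\le1/2$, and let the bandwidths lie in $[1/n,1]$. If $\Delta(x)$ is the distance from $x$ to the nearest training observation, then
$$g_k(x)\ge(3n)^{-1}e^{-n^2\Delta(x)^2/2},\qquad\text{so}\qquad\max_kZ_k\le\log(3c_1n)+n^2\Delta^2/2 .$$
For an independent $X\sim P$ we have $\Delta(X)\le1$ and $\Pr(\Delta(X)>t)\le e^{-c_0nt/2}$. Thus $\bar T(C\log^2n)=O(1/n)$ for a sufficiently large $C$. By Theorem 1, $ED_{\hat k}/\tilde R\to1$ whenever $m\tilde R/(\log^2n\,\log K)\to\infty$.

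## 4 Discussion

The cost of selecting among unbounded density estimates is governed by the share of their loss that comes from log likelihood ratios of order $mR/\log K$ or larger. If this share vanishes, likelihood based cross-validation matches the oracle. Otherwise its worst-case ratio is $\rho(W)$, and under the conditions of Theorem 3 no other selector does better. In particular, trimming or clipping the criterion cannot improve the worst case. With bounded ratios a small improvement is possible, and Theorem 4 gives its exact size.

Three limitations remain. With several splits, the sharp upper bounds refer to the best fixed index. For the benchmark that is best on each data set we have (4), whose constants we do not claim to be optimal. The lower bounds require $p\log K\to\infty$, so they do not give the exact limit for a bounded number of candidates. Finally, the bounds are informative only when the validation sample grows, which excludes leave-one-out cross-validation.
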